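# Minimax Rates and Efficient Estimation for Multi-State Pathway Effects When Hazards Are Rough in Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a trial with several intermediate events, pathway effects can be defined by letting each transition take its hazard from either arm. The efficient influence function then contains a product of between-arm hazard ratios along the patient's history. We determine how accurately the resulting cumulative incidences can be estimated when the hazards have no regularity in time. We assume that each state is visited at most once and that positivity bounds hold. The hazards, propensity score and covariate density are $s$-Hölder in the covariates and past event times only. Let $d$ be the number of continuous covariates plus the largest number of intermediate events that can precede the endpoint. For every such model, every $s>0$, and every regime that changes arms at an intermediate event, the minimax root mean squared error is $n^{-\rho+o(1)}$, where
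$$\rho=\min\{1/2,\ s,\ 4s/(4s+d)\}.$$
For these regimes, uniform root-$n$ estimation is impossible when $s<\max(d,2)/4$. Above this threshold we construct a semiparametrically efficient estimator. Roughness in time costs nothing in the exponent when $d\ge4$, and it creates an additional slow phase when $d\le3$.

## 1 Introduction

A patient in a cardiovascular outcome trial may pass through several nonfatal events before dying. In the LEADER trial of liraglutide, cardiovascular and microvascular events could occur in either order (Marso et al., 2016). To ask which transitions carry the survival benefit, Deng et al. (2026) defined hypothetical processes in which every transition follows the hazard of a chosen arm. They identified the cumulative incidences of these processes and derived their efficient influence function (EIF) in the nonparametric model.

When that efficiency bound can be attained is a separate question. The EIF weights a patient by a product of hazard ratios, one for each earlier transition taken from the other arm. Deng et al. (2026) assume that this weight is estimated consistently and that a product-rate condition holds. They verify both for Cox models whose baseline hazards are shared by the arms. The alternatives they offer are to smooth the baseline hazards over time or to reduce the history to finitely many classes. It remains unclear which restrictions the problem itself requires, and what accuracy is possible when they fail.

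Influence-function methods for competing risks, illness–death models and general event histories also rely on convergence rates for the nuisance functions (Martinussen and Stensrud, 2023; Breum et al., 2024; Rytgaard et al., 2022; Rytgaard and van der Laan, 2025). Some regularity is needed even in simpler problems (Robins and Ritov, 1997). The closest sharp results concern a mean with missing outcomes and $d$ covariates. If the weight and the regression have smoothness $s_1$ and $s_2$, the root-$n$ threshold is $s_1+s_2=d/2$. Below it, the exponent is $4s/(4s+d)$ when $s_1=s_2=s$ and the design density is smooth enough (Robins et al., 2008, 2009, 2017). Undersmoothed cross-fitting reaches the same threshold for related functionals (Newey and Robins, 2018; McClean et al., 2024).

These results do not cover hazards that are unspecified functions of time. Each event time becomes a covariate of the next transition. The weight and the design density are therefore rough in every past event time, and a weight with $s_1=0$ would call for $s_2>d/2$. We show that half of this smoothness suffices when $d\ge2$. The reason is that each factor of the weight is rough in only one variable, its own event time.

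We make three contributions, for models in which each state is visited at most once and under the positivity and history-smoothness assumptions of Section 2.2. First, we find the minimax exponent at every smoothness level and for any number of intermediate events, for all regimes that change arms at an intermediate event. Second, when $s>\max(d,2)/4$, we attain the efficiency bound with no restriction, beyond boundedness, on how the hazard ratios vary over time. Third, we show that without censoring the exponent of such a regime is determined by the depth of its last change of arms.

Several of our tools are borrowed. Taylor expansion with independent copies of an estimator follows Robins et al. (2008) and Koltchinskii and Li (2023). Truncating products by resolution is related to Kerkyacharian and Picard (1996), Robins et al. (2017) and multi-index Monte Carlo (Haji-Ali et al., 2016). The lower bounds use the mixtures of Birgé and Massart (1995) and Robins et al. (2009), together with moment matching (Lepski et al., 1999). Aronow and Lopatto (2026) study rough designs in variance estimation. The new steps are a variance bound for products of hazards that are rough in time (Lemma S2) and a recursion that divides out the rough at-risk density (Lemma S3).

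## 2 Stochastic Interventional Effects with Rough Hazards

### 2.1 Notations and Estimands

Consider a finite directed graph of states with initial state O, in which each state is visited at most once. Time is rescaled so that the horizon is 1. We observe $n$ independent copies of the treatment $A\in\{0,1\}$, covariates $W\in[0,1]^p$, and the trajectory up to censoring. The case $p=0$ is allowed. Let $f^a(w)$ be the covariate density times the propensity score of arm $a$.

A *path* $v$ is a possible sequence of states starting at O, with transitions $e_1,\dots,e_r$. A patient who has followed $v$ has *history* $x=(w,t_1,\dots,t_r)$, where $0=t_0<t_1<\dots<t_r<1$ are the transition times. Write $v_k$ and $x_k$ for the path and history after $k$ transitions. An *exit* $e$ of $v$ is a transition that extends $v$ to a path $ve$. Exits of different paths are distinct objects, so hazards may depend on the whole sequence of states. For $t_r<t\le1$, let $\lambda_e^a(x,t)$ and $\lambda^a_{v\mathrm c}(x,t)$ be the hazards of $e$ and of censoring in arm $a$.

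A regime $\bar a$ assigns an arm $a_e$ to each exit. The hypothetical process has hazards $\lambda_e^*=\lambda_e^{a_e}$ and no censoring. The densities of being at risk in $v$ at time $t$ with history $x$, in arm $a$ and under the regime, are
$$
\begin{aligned}
y_v^a(x,t)&=f^a(w)\prod_{k=1}^r\lambda^a_{e_k}(x_{k-1},t_k)\,\exp\{-\Lambda_v^a(x,t)\},\\
q_v(x,t)&=(f^0+f^1)(w)\prod_{k=1}^r\lambda^*_{e_k}(x_{k-1},t_k)\,\exp\{-\Lambda_v^*(x,t)\}.
\end{aligned}\tag{1}
$$
Here, with $t_{r+1}=t$,
$$
\Lambda_v^a(x,t)=\sum_{k=0}^r\int_{t_k}^{t_{k+1}}\Big(\lambda^a_{v_k\mathrm c}+\sum_{e\text{ exit of }v_k}\lambda_e^a\Big)(x_k,u)\,du,
$$
and $\Lambda_v^*$ is defined in the same way from the $\lambda_e^*$, without censoring.

Fix a target state $j\neq\mathrm O$ that is reachable from O. A path is *active* if it does not contain $j$ but can be continued to $j$. The estimand is the counterfactual cumulative incidence of $j$ at time 1,
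$$
F^{\bar a}=\sum_{v\text{ active}}\ \sum_{e\text{ exit of }v\text{ into }j}\ \iint q_v\,\lambda_e^*\,dt\,dx. \tag{2}
$$
This is the identification formula of Deng et al. (2026, Theorem 1). We study it as a functional of the observed law.

Let $R$ be the largest number of transitions in an active path, and put
$$d=p+R.$$
We assume $d\ge1$. A regime *switches at* an active path $v$ with $r\ge1$ if some exit $e$ of $v$ has $a_e\ne a_{e_r}$. It *switches* if this happens at some active path.

### 2.2 The Model

Fix $s>0$ and $B>2$, and write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. The norm $\|\cdot\|_{C^s}$ is the largest of the supremum norms of the derivatives of order at most $k$ and the $\alpha$-Hölder constants of those of order $k$.

**Assumption 1 (Positivity).** The functions $f^a$ and $\lambda_e^a$ take values in $[1/B,B]$. The censoring hazards take values in $[0,B]$.

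**Assumption 2 (Smoothness in the history).** We have $\|f^a\|_{C^s}\le B$. Every transition or censoring hazard $\lambda$ is jointly measurable and satisfies $\|\lambda(\cdot,t)\|_{C^s}\le B$ on $\{x:t_r<t\}$ for each $t$.

Let $\mathcal P$ be the set of laws satisfying both assumptions. Nothing links the hazards of the two arms, or the values of one hazard at two different times.

## 3 Estimation and Inference

### 3.1 Efficient Influence Function

Let $V_v(x,t)$ be the probability that the hypothetical process reaches $j$ by time 1, given that it is in $v$ with history $x$ at time $t$. For an exit $e$ of $v$, put
$$\Delta_e(x,t)=V_{ve}\{(x,t),t\}-V_v(x,t),\qquad \omega_e=q_v/y_v^{a_e}.$$
Let $Y_v^a(t)$ indicate that a patient is in arm $a$ and at risk in $v$, and let $N_e^a(t)$ count the exit $e$ in arm $a$. By Lemma 1 of Deng et al. (2026), the EIF of $F^{\bar a}$ in the nonparametric model is $\psi-F^{\bar a}$, where
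$$
\psi=V_{\mathrm O}(W,0)+\sum_{v\text{ active}}\sum_{e\text{ exit of }v}\int\omega_e\Delta_e\,\{dN_e^{a_e}-Y_v^{a_e}\lambda_e^*\,dt\}
$$
and all functions are evaluated at the patient's history.

Let hats denote quantities computed from working versions of the $f^a$ and the hazards. The bias identity of Deng et al. (2026, Supplementary Material E.5) reads $F^{\bar a}-P\hat\psi=\sum_{v,e}\iint(q_v-\hat\omega_ey_v^{a_e})\hat\Delta_e(\lambda_e^*-\hat\lambda_e^*)$. Since $\hat\omega_e=\hat q_v/\hat y_v^{a_e}$, it can be written as
$$
F^{\bar a}-P\hat\psi=\sum_{v,e}\iint\big\{(q_v-\hat q_v)-\hat\omega_e(y_v^{a_e}-\hat y_v^{a_e})\big\}\,\hat\Delta_e\,(\lambda_e^*-\hat\lambda_e^*)\,dt\,dx. \tag{3}
$$

### 3.2 Estimation

A one-step estimator ignores the remainder (3). We estimate it in four steps, which Supplementary Material A and B.1 specify.

1. Compute crude pilot hazards from local event counts.
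2. Expand (3) as a polynomial in the pilot errors.
3. For each hazard, construct a sequence of random measures with decreasing bias. They are smoothed over the history but never over the current time.
4. Replace each monomial by a sum of products of independent increments of these sequences, keeping the products whose total resolution is below a cutoff.

The estimator $\widetilde F^{\bar a}$ is the cross-fitted sum of the one-step estimator and this correction.

### 3.3 Asymptotic Properties

Define the minimax risk and the exponent
$$
\mathcal R_n(F^{\bar a})=\inf_{T_n}\sup_{P\in\mathcal P}\{E_P(T_n-F^{\bar a})^2\}^{1/2},\qquad \rho(s,d)=\min\Big\{\frac12,\ s,\ \frac{4s}{4s+d}\Big\}.
$$

**Theorem 1 (Minimax rate).** *Under Assumptions 1–2, for each $\varepsilon>0$ there are $c,C>0$ such that the following hold for all large $n$.*

1. *For every regime, $\mathcal R_n(F^{\bar a})\le Cn^{-\rho(s,d)+\varepsilon}$.*
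2. *For every regime, $\mathcal R_n(F^{\bar a})\ge cn^{-\min\{1/2,\,4s/(4s+d)\}}$.*
3. *For every regime that switches, $\mathcal R_n(F^{\bar a})\ge cn^{-s-\varepsilon}$.*

*Hence $\mathcal R_n(F^{\bar a})=n^{-\rho(s,d)+o(1)}$ if the regime switches or if $4s+d\ge4$.*

**Theorem 2 (Semiparametric efficiency).** *Suppose that Assumptions 1–2 hold with $s>\max(d,2)/4$. For every regime, $\widetilde F^{\bar a}$ can be tuned so that $\sup_{P\in\mathcal P}E_P(\widetilde F^{\bar a}-F^{\bar a})^2\le C/n$ and, at each $P\in\mathcal P$,*
$$
\sqrt n(\widetilde F^{\bar a}-F^{\bar a})=\sqrt n\,\mathbb P_n(\psi-F^{\bar a})+o_p(1).
$$
*The sample variance of the cross-fitted values of $\hat\psi$ is consistent for $\operatorname{var}(\psi)$.*

The proofs are in Supplementary Material B.1 and B.2. For a regime that switches, Theorem 1 rules out uniform root-$n$ estimation when $s<\max(d,2)/4$, so the threshold in Theorem 2 is sharp. The phases for such a regime are as follows.

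| Dimension | $\rho=s$ | $\rho=4s/(4s+d)$ | $\rho=1/2$ |
|---|---|---|---|
| $d\le2$ | $s\le1/2$ | no separate phase | $s\ge1/2$ |
| $d=3$ | $s\le1/4$ | $1/4\le s\le3/4$ | $s\ge3/4$ |
| $d\ge4$ | never | $s\le d/4$ | $s\ge d/4$ |

The hazards used to prove part 2 are $s$-Hölder jointly in $(x,t)$. When $4s+d\ge4$, adding that assumption to the model therefore leaves the exponent unchanged.

### 3.4 Inference for Targeted Effects

Transition-, event- and path-targeted effects and their Shapley averages are finite linear combinations of the $F^{\bar a}$. The upper bounds and the efficient expansion pass to them by linearity. Above the threshold, Wald intervals are thus valid at each law at which the asymptotic variance is positive. The next result gives matching lower bounds and describes the role of censoring.

**Corollary 1.** *Suppose that Assumptions 1–2 hold and that $\bar a$ switches. Let $r^*$ be the largest number of transitions in a path at which it switches. Let $\bar b$ assign one arm to all exits.*

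1. *If $r^*=R$, the minimax risk for $F^{\bar a}-F^{\bar b}$ is $n^{-\rho(s,d)+o(1)}$.*
2. *In the submodel without censoring, the minimax risks for $F^{\bar a}$ and $F^{\bar a}-F^{\bar b}$ are both $n^{-\rho(s,\,p+r^*)+o(1)}$. They are $O(n^{-1/2})$ if $s>\max(p+r^*,2)/4$.*

The upper bounds also cover interventions that rescale a hazard or replace it by a known one.

**Corollary 2.** *Under Assumptions 1–2, the risk bounds in Theorem 1(1) and Theorem 2 hold for (2) with $\lambda_e^*=g_e+c_e^0\lambda_e^0+c_e^1\lambda_e^1$. Here $c_e^0,c_e^1\ge0$ are known constants and $g_e\ge0$ is a known bounded measurable function.*

## 4 Implications for the LEADER Trial

We do not reanalyze the trial data, but the results can be read off for its design. At most two intermediate events precede death, so $R=2$. Suppose that age, body mass index, HbA1c and diabetes duration are treated as continuous, within a stratum of the categorical covariates. Then $d=6$.

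Under Assumptions 1–2, every targeted effect on death can be estimated efficiently if $s>3/2$. The effect of liraglutide on each hazard may appear, disappear or change direction at arbitrary times. If the hazards are only Lipschitz in the history, the best uniform rate for a counterfactual incidence is $n^{-2/5+o(1)}$.

Without censoring, the requirement would depend on the effect. Targeting the transition from O to a cardiovascular event gives $r^*=1$ and the threshold $5/4$. Targeting the transition from a cardiovascular event to death gives $r^*=2$ and the threshold $3/2$.

## 5 Discussion

Under positivity, efficient estimation of these pathway effects needs no model for the time course of the hazard ratios. It does need regularity in the history, and Theorems 1 and 2 determine how much. The phase $\rho=s$ has a specific cause. The hazard of entering a state, in the arm that the regime does not use for that entry, can oscillate on a scale slightly finer than $1/n$. This conceals part of the dependence of later risk on the entry time.

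Several questions remain open. We have not determined the factors $n^{o(1)}$, including at the threshold. For regimes that do not switch, our bounds differ when $s<\min(1/2,1-d/4)$. We assume a smooth covariate density and known $s$ and $B$. The normal approximation is proved at each fixed law and horizon. The estimator uses a bounded but possibly very large number of subsamples, so a practical version would need further work. Finally, the results concern estimation and leave the causal interpretation of the estimands unchanged.

# Supplementary Material

## A Construction of the estimator

Put $\bar d=\max(d,2)$ and $\beta(\theta)=(\bar d\theta/2-1)_+$. Fix
$$0<\theta^*<\min(1,4/\bar d),\qquad \epsilon_0=(1-\theta^*)/20.$$
A *primitive* is one of the $f^a$, or a transition or censoring hazard out of an active path. Write $\pi(x)=t_1\cdots t_r$, with $\pi=1$ when $r=0$. The norm $\|\cdot\|_2$ refers to Lebesgue measure.

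Constants $c,C$ may depend on the model and on fixed tuning constants. They do not depend on $n$, on $P$, or on the number $\delta$ introduced below, and $n$ is large. A *fresh subsample* has size proportional to $n$ and is disjoint from those already used in the same statistic. Each statistic uses boundedly many. The lower bound on the hazards is used only for transitions into active paths.

### A.1 The pilot estimator

For $0<h\le1/2$, let
$$J_k(x,h)=[\,t_k(1-h)^{r-k+1},\ t_k(1-h)^{r-k}\,],\qquad k=1,\dots,r.$$
Then $|J_k|\asymp ht_k$, and any choice of $t_k'\in J_k$ satisfies $t_1'<\dots<t_r'\le t_r$.

Let $h_0=n^{-\epsilon_0/d}$ and $\ell_x=n^{2\epsilon_0}/\{n\pi(x)\}$. If $n\pi(x)<n^{1/5}$ or $1-t_r<\ell_x$, set $\hat\lambda(x,\cdot)=1$. Otherwise $\ell_x\le n^{-1/10}$, and we split $(t_r,1]$ into equal intervals of length between $\ell_x$ and $2\ell_x$. Consider the patients of the relevant arm and path whose history lies in the box
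$$\{x':|w'-w|_\infty\le h_0,\ t_k'\in J_k(x,h_0)\text{ for all }k\}.$$
On an interval $I$ of the partition, let $\hat\lambda(x,\cdot)$ be their number of events in $I$, divided by $|I|$ times their number at risk at the start of $I$ (with $0/0=1$). Truncate to $[1/B,B]$ for transitions into active paths and to $[0,B]$ otherwise. Let $\hat f^a$ be the box-kernel density estimator with bandwidth $h_0$, normalized by the volume of the box within $[0,1]^p$ and truncated to $[1/B,B]$.

**Lemma S1.** *The following hold on an event of probability at least $1-C/n$. First, $|\hat f^a-f^a|\le Cn^{-c}$. Second, if $n\pi(x)\ge n^{1/5}$ and $J\subset(t_r,1]$ is an interval, then*
$$\Big|\int_J(\lambda-\hat\lambda)(x,t)\,dt\Big|\le C(n^{-c}|J|+\ell_x).$$
*The same bound holds for $\lambda/\hat\lambda-1$ if the transition leads to an active path. Third, $\|\hat\phi-\phi\|_2\le\varepsilon_n(P)$ for every primitive $\phi$, where $\varepsilon_n(P)$ is deterministic and tends to zero for each $P$.*

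*Proof.* All counts are counts of boxes in a space of fixed dimension. By the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1), with probability at least $1-C/n$ every such event $E$ satisfies
$$|\mathbb P_nE-PE|\le C\{(PE\,\log n/n)^{1/2}+\log n/n\}.$$
This gives the first claim.

The density $y_v^a$ is bounded above and below and is Lipschitz in $t$. The population version of the ratio defining $\hat\lambda$ therefore differs from the average of $\lambda(x,\cdot)$ over $I$ by $O(|I|+h_0^{s\wedge1})$. The expected denominator is at least $cnh_0^d\pi(x)\ell_x=cn^{\epsilon_0}$. Hence $\hat\lambda$ is within $Cn^{-c}$ of that average. Sum over the intervals contained in $J$ and bound the at most two partial intervals by $C\ell_x$. This gives both integral bounds, because $\hat\lambda$ is constant on each interval. They are trivial if $1-t_r<\ell_x$.

The third claim follows from Lebesgue's differentiation theorem in $t$ and dominated convergence. ∎

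We condition on a pilot sample in this event. Risk sets are small at early times, so we localize. Fix $\delta\in[n^{-3/4},1]$ and put $m=n\delta\ge n^{1/4}$. A *region* is a set of histories $\{\pi(x)\ge\kappa\delta\}$, where $\kappa>0$ is fixed. Regions are closed under taking prefixes, and Lemma S1 applies on them. The smoothing operators below use only points in a region with a smaller constant $\kappa$.

Let $h^*=n^{3\epsilon_0}/m$. Let $\mathsf Ag(x,t)$ be the average of $g(w,t_1',\dots,t_r',t)$ over $t_k'\in J_k(x,h^*)$, with $\mathsf A$ the identity when $r=0$. The kernel of $\mathsf A$ has bounded integrals in both arguments, so $\mathsf A$ and its adjoint $\mathsf A^*$ are bounded on $L_2$. On any region, with $y=y_v^a$,
$$h^*\le n^{-\epsilon_0}m^{-\theta^*},\qquad |\mathsf A(y/\hat y)-1|\le Cn^{-c}. \tag{S1}$$
The first bound follows from $m\ge n^{1/4}$. For the second, Lemma S1 gives $y/\hat y=\prod_k(\lambda_{e_k}^a/\hat\lambda_{e_k}^a)+O(n^{-c})$. Average over $t_r'$, then over $t_{r-1}'$, and so on. The factors before the $k$th do not involve $t_k'$, and the $k$th averages to
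$$1+O(n^{-c}+\ell_{x'_{k-1}}/|J_k|)=1+O\{n^{-c}+n^{2\epsilon_0}/(mh^*)\}=1+O(n^{-c}+n^{-\epsilon_0}).$$

A *monomial* on an active path $v$ is a product $\prod_{i=1}^K(\phi_i-\hat\phi_i)$ of pilot errors of primitives. Its factors are of two kinds.

- A *path factor* is a hazard of $e_k$ evaluated at $(x_{k-1},t_k)$. There is at most one for each $k$.
- A *side factor* is $f^a(w)$, or a hazard out of a prefix $v_k$ evaluated at $(x_k,u_i)$. The variable $u_i\in(t_k,1]$ occurs in no other factor.

We call the last argument of a hazard its *own time*. The history of a path factor has at most $d-1$ coordinates, and that of a side factor has at most $d$.

On a region, the cumulative hazards in (1) are within $Cn^{-c}$ of their pilots. Expand each exponential about its pilot to a fixed order. This gives
$$
y_v^a-\hat y_v^a=\sum\int g(x,t,\mathbf u)\prod_{i=1}^K(\phi_i-\hat\phi_i)\,d\mathbf u+O(n^{-s-1}), \tag{S2}
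$$
and a representation of the same form for $q_v-\hat q_v$. The sum has boundedly many terms. Each $g$ is known and bounded, $\mathbf u$ collects the own times of the side factors, and $1\le K\le K_0$. The integer $K_0$ depends only on the model and $\theta^*$.

### A.2 Measurements and their products

A *$(\tau,\theta)$-measurement* of a primitive $\phi$ on a region is a random signed measure $Z$, computed from the pilot and fresh subsamples, such that for all bounded Borel $H$,
$$
EZ(H)=\int H\bar\phi,\qquad|\bar\phi-\phi|\le Cm^{-s\tau},\qquad\operatorname{var}Z(H)\le Cn^{-1}m^{\beta(\theta)}\|H\|_2^2 .
$$
Every measure constructed below has total variation bounded by a number depending only on $n$ and the tuning constants, which justifies our uses of Fubini's theorem.

Choose a smooth function $\varrho$ with compact support in $\{z_0\in(0,1)^p,\ 1>z_1>\dots>z_r>0\}$, with integral one and with vanishing moments of degrees $1,\dots,\lceil s\rceil$. For $h\le1/2$, define
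$$
S_hg(x)=\int g\{w+h\,\sigma(w)z_0,\ t_1(1-hz_1),\dots,t_r(1-hz_r)\}\varrho(z)\,dz=\int S_h(x,x')g(x')\,dx'.
$$
The diagonal sign matrix $\sigma(w)$ points each coordinate toward the center of the cube. The smoother preserves the order of the event times and reproduces polynomials of degree $\lceil s\rceil$. Also $|S_h(x,x')|\le C/\{h^{p+r}\pi(x)\}$.

Fix an integer $L$. Given $((l-\tfrac12)/L,\ l/L)$-measurements $Z_l$ of $\phi$ for $l\ge1$, put
$$
\tilde\phi_l(x,dt)=\int S_{h_l}(x,x')Z_l(dx',dt),\qquad h_l=m^{-l/L}.
$$
Let $\tilde\phi_0(x,dt)=\hat\phi(x,t)\,dt$ and $\tilde D_l=\tilde\phi_l-\tilde\phi_{l-1}$. For $\phi=f^a$ the time argument is absent. The mean densities $\phi_l$ and $D_l$ are bounded, and for $l\ge1$,
$$
|\phi-\phi_l|\le Cm^{-s(l-1/2)/L},\qquad|D_l|\le Cm^{-s(l-2)/L}. \tag{S3}
$$
For a monomial, use independent measurements for different factors. Its *truncated product of level $T$* is $\sum_{|\mathbf l|\le T}\prod_i\tilde D_{i,l_i}$, where $l_i\ge1$ and $|\mathbf l|=\sum_il_i$. In integrals against such a product, a variable that is not an own time carries Lebesgue measure.

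**Lemma S2 (Products).** *Let $T/L\le\theta\le\theta^*$, and let $G$ be a bounded function of the variables of the monomial, supported on a region. For $|\mathbf l|\le T$, put $U=\int G\prod_i\tilde D_{i,l_i}$.*

*(a) On the region, $\big|\prod_i(\phi_i-\hat\phi_i)-\sum_{|\mathbf l|\le T}\prod_iD_{i,l_i}\big|\le Cm^{-s(T-2K)/L}$.*

*(b) $EU=\int G\prod_iD_{i,l_i}$ and $\operatorname{var}U\le Cn^{-1}m^{\beta(\theta)}\|G\|_2^2$.*

*(c) If $\theta<2/\bar d$, then $\operatorname{var}U\le Cn^{-1}\big\{m^{\bar d\theta/2-1}\|G\|_2^2+\sum_i\|G\prod_{i'\ne i}D_{i',l_{i'}}\|_2^2\big\}$.*

No smoothness is required of $G$.

*Proof.* For (a), write $\phi_1-\hat\phi_1=\sum_{l=1}^TD_{1,l}+(\phi_1-\phi_{1,T})$ for the first factor. In the $l$th term, apply the induction hypothesis with level $T-l$ to the other $K-1$ factors, and use (S3). The formula for $EU$ follows from independence.

**Step 1: reduction to a kernel norm.** Write each measurement as its mean plus a centered measure $Z^\circ$. Then $U-EU$ is a sum of boundedly many terms. In each term, a nonempty set $I$ of factors is centered. The means of the other factors are absorbed into $G$, giving a function $G'$ with $|G'|\le C|G|$. Factor $i\in I$ has bandwidth $h_i=m^{-\nu_i}$, where $\nu_i\le l_i/L$, so $\sum_I\nu_i\le\theta$.

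The term equals $\int\mathcal K\,d\bigotimes_{i\in I}Z_i^\circ$. The kernel $\mathcal K$ is obtained by integrating $G'\prod_IS_{h_i}(\cdot,x_i')$ over all variables of $G'$ except the own times of the factors in $I$. Applying the variance bound to one independent measure at a time bounds the second moment by
$$C\|\mathcal K\|_2^2\prod_{i\in I}n^{-1}m^{\beta(\nu_i)}. \tag{S4}$$

**Step 2: counting coordinates.** For a coordinate $z$ of $x$, let $I_z$ be the set of factors in $I$ whose history contains $z$. Call $z$ *owned* if it is the own time of a factor in $I$. Put $b_z=1$ for a covariate and $b_z=t_k$ for $z=t_k$.

The integral $\int|S_{h_i}(x,x')S_{h_i}(\tilde x,x')|\,dx'$ is at most $C\prod_z(h_ib_z)^{-1}$, where the product is over the history of factor $i$. It vanishes unless $x$ and $\tilde x$ differ by at most $2h_ib_z$ in each of these coordinates. Expand $\|\mathcal K\|_2^2$ as a double integral, whose two points share the own times of $I$, and use $2|G'\tilde G'|\le G'^2+\tilde G'^2$. Integrating the second point over an unowned coordinate with $I_z\ne\emptyset$ contributes at most $C\min_{I_z}h_ib_z$.

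The remaining power of $1/b_z$ is at most $|I|-1$. This holds for an owned coordinate too, because its owner is not in $I_z$. Since $\pi(x)\ge\kappa\delta$,
$$
\|\mathcal K\|_2^2\le C\|G'\|_2^2\,\delta^{-(|I|-1)}m^X,\qquad X=\sum_{z:I_z\neq\emptyset}\Big(\sum_{i\in I_z}\nu_i-1\{z\text{ unowned}\}\max_{i\in I_z}\nu_i\Big).
$$
Label the factors so that $\nu_1=\max_I\nu_i$. An unowned coordinate, or one owned by factor 1, contributes at most $\sum_{I_z\setminus\{1\}}\nu_i$ to $X$. A coordinate owned by another factor contributes at most $\nu_1$ more. Its owner is a path factor, whose history has at most $d-1$ coordinates. Using $\nu_i\le\nu_1$ for the side factors, we obtain
$$X\le\sum_{i\in I\setminus\{1\}}\{(\bar d-1)\nu_i+\nu_1\}.$$
For $i\ne1$ we have $\nu_i\le\theta/2<2/\bar d$, so $\beta(\nu_i)=0$. As $m=n\delta$, the bound (S4) is at most $Cn^{-1}m^{\mathcal E}\|G'\|_2^2$, where
$$
\mathcal E=\beta(\nu_1)+\sum_{i\in I\setminus\{1\}}c_i,\qquad c_i=(\bar d-1)\nu_i+\nu_1-1.
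$$

**Step 3: the exponent.** If $|I|=1$, then $\mathcal E\le\beta(\theta)$. Let $|I|\ge2$. Since $\bar d\ge2$ and $\nu_i\le\nu_1$,
$$c_i\le\bar d(\nu_i+\nu_1)/2-1,\qquad c_i\le\bar d\nu_i/2.$$
The second inequality holds because $(\bar d/2-1)\nu_i+\nu_1\le\max(1,\bar d/4)(\nu_i+\nu_1)\le1$. If $\beta(\nu_1)>0$, use the second inequality for every $i\neq1$. Otherwise use the first for one index and the second for the rest. In both cases $\mathcal E\le\bar d\theta/2-1$. This proves (b). Part (c) follows by keeping $\|G'\|_2$ in the terms with $|I|=1$, for which $\mathcal E=0$. ∎

### A.3 Dividing by the at-risk density

The observed events measure the product $y\phi$ of the at-risk density and a hazard. The next lemma recovers $\phi$.

**Lemma S3 (Measurements).** *For all $0<\tau<\theta\le\theta^*$, every primitive has a $(\tau,\theta)$-measurement on every region.*

*Proof.* For $f^a$, use $Z(H)=\mathbb P_n\{1(A=a)H(W)\}$. Now let $\phi$ be a hazard out of $v$ in arm $a$. Write $y=y_v^a$ and $Y=Y_v^a$, and let $X$ be the patient's history on entering $v$. Let $\tilde N(H)$ be the average, over a fresh subsample, of $\int H(X,t)\,dN(t)$, where $N$ counts the event. Its mean is $\int Hy\phi$ and its variance is at most $C\|H\|_2^2/n$.

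**Step 1: a contraction.** There is $c_1>0$, independent of $L$, such that
$$|\mathsf A(gy/\hat y)-g|\le C\epsilon\,n^{-c_1} \tag{S5}$$
in two cases. In the first, $g=\phi$ and $\epsilon=1$. In the second, $g=\phi-\phi_l$ with $1\le l\le\theta^*L$, and $\epsilon=m^{-s(l-1/2)/L}$.

Since $|g|\le C\epsilon$, by (S1) it suffices to bound $|g(x',t)-g(x,t)|$ for $x'$ in the window of $\mathsf A$ at $x$. In the first case this is at most $C(h^*)^{s\wedge1}$.

In the second case, let $Q$ be the Taylor polynomial of $\phi(\cdot,t)$ at $x$, and let $\bar\phi$ be the mean density of $Z_l$. Then $g=(\phi-Q)-S_{h_l}(\bar\phi-Q)$. The first term is $O\{(h^*)^s\}$ at $x$ and $x'$. On the smoothing windows of these two points, $|\bar\phi-Q|\le C\epsilon$. The two points have the same $w$ and $\varrho$ is smooth, so
$$\int|S_{h_l}(x',z)-S_{h_l}(x,z)|\,dz\le Ch^*/h_l.$$
As $h_l^s\le\epsilon$, the difference is at most $C\epsilon(h^*/h_l)^{s\wedge1}$. By (S1), $h^*/h_l\le n^{-\epsilon_0}$. This proves (S5).

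**Step 2: starting the induction.** Put $\gamma=\min\{c_1/(3s),\,1/(2\bar d)\}$. If $\theta\le3\gamma$, take $Z(H)=\tilde N\{(\mathsf A^*H)/\hat y\}$. Its mean density is $\mathsf A(\phi y/\hat y)$. By (S5), this is within $Cn^{-c_1}\le Cm^{-s\theta}$ of $\phi$. Its variance is at most $C\|H\|_2^2/n$.

**Step 3: the update.** Let $\theta>3\gamma$, and suppose that the lemma holds for all primitives when its second parameter is at most $\theta-\gamma$. Put
$$T=\lfloor\theta L\rfloor,\qquad l_0=\lceil\gamma L\rceil,\qquad l_1=T-l_0.$$
Choose $L$ so large that $l_0\le l_1$, $l_0/L\le2\gamma$ and $(T-2K_0-2)/L\ge\tau$. Since $l_1/L\le\theta-\gamma$, the levels $1,\dots,l_1$ are available for every primitive.

Let $\tilde y_{T'}$ be $\hat y$ plus the sum in (S2), with each monomial replaced by its truncated product of level $T'$. Define
$$
\tilde M(H)=\mathbb P_n\int Y(t)H(X,t)\,\tilde\phi_{l_0}(X,dt)+\sum_{l=l_0+1}^{l_1}\int H\,\tilde y_{T-l}\,\tilde D_l .
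$$
The empirical average and the $\tilde y_{T-l}$ use fresh subsamples. Only available levels occur, because $T-l<l_1$. Finally, set
$$
Z(H)=\iint H\,\tilde\phi_{l_1}(x,dt)\,dx+(\tilde N-\tilde M)\{(\mathsf A^*H)/\hat y\}.
$$

**Step 4: bias.** The first term of $\tilde M$ has mean density $y\phi_{l_0}$. By (S2), (S3) and Lemma S2(a), the $l$th summand has mean density $yD_l+O(m^{-s(T-2K_0-2)/L})$. Thus $\tilde M$ has mean density $y\phi_{l_1}+O(m^{-s\tau})$. With $g=\phi-\phi_{l_1}$, the mean density of $Z$ is
$$
\phi_{l_1}+\mathsf A(gy/\hat y)+O(m^{-s\tau})=\phi+O(m^{-s(l_1-1/2)/L}n^{-c_1})+O(m^{-s\tau}).
$$
Since $n^{-c_1}\le m^{-3s\gamma}\le m^{-sl_0/L}$, the error is $O(m^{-s\tau})$.

**Step 5: variance.** The map $H\mapsto(\mathsf A^*H)/\hat y$ is bounded on $L_2$, so we may treat each ingredient separately. Lemma S2(b) with one factor covers $\tilde\phi_{l_1}$. It also covers each summand of $\tilde M$, because $\phi$ enters as one more side factor and the total level is at most $T$.

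For the first term of $\tilde M$, condition on $\tilde\phi_{l_0}$. The conditional mean is $\iint yH\,\tilde\phi_{l_0}(x,dt)\,dx$, which Lemma S2(b) covers. For a fixed history $x$ and a fixed at-risk indicator, the definition of a measurement and $\beta(l_0/L)=0$ give
$$
E\Big\{\int Y(t)H(x,t)\,\tilde\phi_{l_0}(x,dt)\Big\}^2\le C\Big(1+\frac{1}{n\delta h_{l_0}^d}\Big)\int H(x,t)^2dt.
$$
The factor in parentheses is at most 2, since $dl_0/L\le1$. The history $X$ has a bounded density. The expected conditional variance is therefore at most $C\|H\|_2^2/n$.

The induction ends after at most $\lceil1/\gamma\rceil$ steps. ∎

## B Proofs of theoretical results

### B.1 Proof of Theorem 1(1) and Theorem 2

**Step 1: the estimator.** Split the sample into three parts of equal size, up to rounding. Compute the pilot from the first, and average $\hat\psi$ over the second. The third part is used to estimate (3) as follows.

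Divide each integral in (3) into shells $\{\delta<\pi(x)\le2\delta\}$, for $\delta=1/2,1/4,\dots$, keeping those with $\delta\ge n^{-3/4}$. Since $\pi^{-9/10}$ is integrable, the set $\{\pi\le2\delta\}$ has volume at most $C\delta^{9/10}$. The integrand is bounded, so the omitted part is $O(n^{-2/3})$.

On each shell, (S2) expresses the integrand, up to $O(n^{-1})$, through boundedly many monomials with known bounded coefficients. Each contains the additional side factor $\lambda_e^*-\hat\lambda_e^*$, so it has between 2 and $K_0+1$ factors.

Fix $\tau<\theta=\theta^*$. Take $T=\lfloor\theta L\rfloor$, with $L$ so large that $(T-2K_0-2)/L\ge\tau$. Replace each monomial by its truncated product of level $T$, using the measurements of Lemma S3. Different shells may use the same data. Add the result to the average of $\hat\psi$. Then average over the three cyclic rotations of the parts and truncate to $[0,1]$. This is $\widetilde F^{\bar a}$.

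**Step 2: risk.** The failure events of Lemma S1 contribute $O(1/n)$ to the mean squared error. The average of the bounded function $\hat\psi$ has variance $O(1/n)$. Put $\rho'=\min(s\tau,2/3)$. By Lemma S2 and Minkowski's inequality, the correction has
$$
|\text{bias}|\le Cn^{-2/3}+C\sum_\delta\delta^{9/10}(n\delta)^{-\rho'}\le Cn^{-\rho'},
$$
$$
\text{standard deviation}\le C\sum_\delta\delta^{9/20}n^{-1/2+\beta(\theta)/2}\le Cn^{-1/2+\beta(\theta)/2}.
$$

If $s\le\bar d/4$, take $\tau$ and $\theta$ just below $\min\{1,4/(4s+\bar d)\}$. Then $1/2-\beta(\theta)/2\ge4s/(4s+\bar d)$. The exponent of the risk can thus be made arbitrarily close to $\min\{s,4s/(4s+\bar d)\}$. In this range, that number equals $\rho(s,d)$.

If $s>\bar d/4$, take $1/(2s)<\tau<\theta<2/\bar d$. Then $\beta(\theta)=0$ and $\rho'>1/2$, so the mean squared error is $O(1/n)$. This proves both risk bounds.

**Step 3: efficiency.** Keep the last choice and fix $P$. By Lemma S1 and (S3), every mean increment satisfies
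$$\|D_{i,l}\|_2\le\varepsilon_n':=\varepsilon_n(P)+Cn^{-s/(8L)}.$$
Each monomial has at least two factors. Lemma S2(c) therefore bounds the standard deviation of the correction by
$$
Cn^{-1/2}\sum_\delta\{n^{-c}\delta^{9/20}+\min(\delta^{9/20},\varepsilon_n')\}=o(n^{-1/2}).
$$
Its bias is also $o(n^{-1/2})$. By (3), the error of each rotation is $(\mathbb P_n'-P)\hat\psi+o_p(n^{-1/2})$, where $\mathbb P_n'$ averages over its second part.

The functions $\hat\omega_e$, $\hat\Delta_e$ and $\hat V_{\mathrm O}(\cdot,0)$ are built from the bounded pilot primitives by products, integrals, exponentials, and reciprocals of functions bounded away from zero. They therefore converge in $L_2$. Histories and event times have bounded densities, so $P(\hat\psi-\psi)^2\to0$. By Chebyshev's inequality we may replace $\hat\psi$ by $\psi$.

Averaging over rotations gives the expansion. Truncation has no asymptotic effect, since $0<F^{\bar a}<1$. Consistency of the sample variance follows from boundedness and the same $L_2$ convergence. ∎

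### B.2 Proof of Theorem 1(2) and (3)

**Step 1: tilting latent times.** Let $P_0$ have $f^a=1/2$ and constant hazards, equal in the two arms. The transition hazards equal 1, apart from a possible change in Step 2. The censoring hazard is 1 in family I below and 0 otherwise. Generate each sojourn from independent latent times, one for each exit and one for censoring, of which the earliest is realized.

To *tilt* a unit-rate latent time by $\zeta(x,t)$ is to multiply its density by $1+\zeta(x,t)$, where $\int_{t_r}^\infty\zeta(x,t)e^{-t}dt=0$. Its hazard becomes
$$
\frac{1+\zeta(x,t)}{1+\int_t^\infty\zeta(x,u)e^{-(u-t)}du},
$$
and no other hazard changes. The law stays in $\mathcal P$ if $\sup_t\|\zeta(\cdot,t)\|_{C^s}$ is small enough.

**Step 2: a tilt that moves the estimand.** Fix an active path $v$ with $r$ transitions and an exit $e$, and put $a=a_e$. Let $\mathcal C$ be a closed cube in the interior of the set of histories with $t_r<1/3$. Consider a patient in $v$ at time $2/3$. Let $U(t)$ be the uncensored probability under $P_0$ of reaching $j$ by time 1, given that the latent time $T_e$ equals $t$.

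We can arrange that $U$ is not almost everywhere constant on $(2/3,2)$. It equals $U(2)$ for $t>1$. For $t<1$, the difference $U(t)-U(2)$ is a positive multiple of $V^+(t)-V^-(t)$. Here $V^+(t)$ is the probability of reaching $j$ after entering $ve$ at $t$, and $V^-(t)$ is that probability from $v$ at $t$ with $e$ removed. Both are continuous.

- If $ve$ contains $j$, then $V^+=1>V^-$.
- If $ve$ cannot reach $j$, then $V^+=0<V^-$.
- If $ve$ is active, multiplying all transition hazards out of $ve$ and its extensions by $3/2$ strictly increases $V^+$ and leaves $V^-$ unchanged. One of the multipliers $1$ and $3/2$ thus gives $V^+(5/6)\ne V^-(5/6)$.

Hence there is a smooth $\varphi$, compactly supported in $(2/3,2)$, with $\int\varphi e^{-t}dt=0$ and $\int\varphi Ue^{-t}dt>0$. For $\mu$ supported in $\mathcal C$, tilt $T_e$ in arm $a$ by $\mu(x)\varphi(t)$. The estimand is affine in the law of $T_e$, so it changes by exactly
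$$
\int\mu(x)\chi(x)\,dx,\qquad\chi(x)=q_v(x,2/3)\int\varphi(t)U(t)e^{-(t-2/3)}dt, \tag{S6}
$$
where $q_v$ is computed under $P_0$. On $\mathcal C$, the function $\chi$ lies between two positive constants.

Take $\mu$ to be a small fixed nonnegative bump times $n^{-1/2}$. This moves $F^{\bar a}$ by order $n^{-1/2}$, with $\chi^2$-divergence $O(1/n)$ per observation. Le Cam's two-point bound gives $\mathcal R_n\ge cn^{-1/2}$.

**Step 3: concealing the tilt.** Given $\xi$ and $\eta$ supported in $\mathcal C$, take $\mu=\eta/(1+\xi)$. We also tilt a second latent time in arm $a$, one that the regime does not use, so (S6) still holds. There are two ways to do so.

*Through censoring.* Let $\varphi_0$ be smooth and bounded, equal to 0 on $[0,1/3]$ and to 1 on $[2/3,\infty)$, with $\int\varphi_0e^{-t}dt=0$. Tilt the censoring time $T_{\mathrm c}$ in $v$ by $\xi(x)\varphi_0(t)$. Reveal all latent times, except that when $T_{\mathrm c}\le2/3<T_e$ we reveal about $T_e$ only that it exceeds $2/3$. For a patient of arm $a$ entering $v$, the likelihood ratio against $P_0$ is
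$$1+\xi(x)\varphi_0(T_{\mathrm c})+\eta(x)1(T_{\mathrm c}>2/3)\varphi(T_e).$$

*Through a switch.* Suppose that $a_{e_r}\ne a$. Tilt the latent time of $e_r$ in arm $a$ by $\xi(x_{r-1},t_r)$. Put $x=(x_{r-1},T_{e_r})$, generate $T_e$ given $x$ whether or not $e_r$ occurs, and reveal all latent times. For a patient of arm $a$ entering $v_{r-1}$, the likelihood ratio is
$$\{1+\xi(x)\}\{1+\mu(x)\varphi(T_e)\}=1+\xi(x)+\eta(x)\varphi(T_e).$$

In both cases the actual observation is a function of the revealed data. It therefore suffices to prove lower bounds for the revealed data.

**Step 4: three families.** Let $d'=p+r$, let $\epsilon>0$ be a small constant, and let $\vartheta\in[0,1]^J$. In each family, $\xi=\sum_i\vartheta_i\zeta_i$ for functions $\zeta_i$ supported on $J$ disjoint cells.

*Families I and II*, for $s<d'/4$. Family I uses censoring at a path with $r=R$. Family II uses a switch at $v$. Split $\mathcal C$ into $J\asymp h^{-d'}$ cubes of side $h$, with centers $z_i$. Put
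$$\zeta_i(x)=\epsilon h^sb\{(x-z_i)/h\}e^{t_r},\qquad\eta=\xi.$$
Here $b$ is a nonzero smooth function, supported inside the centered unit cube, whose integral in its last coordinate is zero. The functions $\xi$ and $\mu$ have $C^s$ norm $O(\epsilon)$.

*Family III*, for $s<1/2$, uses a switch at $v$. Split $\mathcal C$ only in the coordinate $t_r$, into $J\asymp1/h$ slabs of width $h$ with centers $z_i$. Put
$$\zeta_i(x)=\epsilon\,b_0(x_{r-1})\,b\{(t_r-z_i)/h\}e^{t_r},\qquad\eta=h^s\sum_i\zeta_i^2.$$
Here $b$ is as above in dimension one, and $b_0$ is a fixed nonzero smooth bump in the other coordinates of $\mathcal C$, equal to 1 if there are none. The function $\xi$ has $C^s$ norm $O(\epsilon)$ in $x_{r-1}$. It oscillates only in the own time of $e_r$, which the model permits. Because of the factor $h^s$, the function $\mu$ has $C^s$ norm $O(\epsilon)$ in all of $x$.

All three families thus lie in $\mathcal P$. In each, the likelihood ratio is $1+\sum_ig_i(\vartheta_i)$, where $g_i$ is affine in $\vartheta_i$ and has mean zero under $P_0$. The $g_i$ are supported on disjoint events of probability at most $C/J$. They satisfy $|g_i|\le\alpha\le1/2$, with $\alpha=Ch^s$ in I and II and $\alpha=1/2$ in III.

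**Step 5: separation.** For an even integer $M$, give the point $k/M$ mass $2^{1-M}\binom Mk$. Even $k$ define a prior $\Pi_0$ and odd $k$ define a prior $\Pi_1$. Their difference is $2^{1-M}$ times an $M$th finite difference, so
$$\int H\,d(\Pi_0-\Pi_1)=2^{1-M}M^{-M}H^{(M)}(\vartheta')\quad\text{for some }\vartheta'\in[0,1]$$
whenever $H$ is smooth. In particular, their moments of order below $M$ agree. Draw the $\vartheta_i$ independently from one of the two priors.

By (S6), $F^{\bar a}$ is a constant plus $\sum_iH_i(\vartheta_i)$. In I and II take $M=2$. Then $|H_i|\le Ch^s/J$ and
$$H_i''(\vartheta)=-2\int\frac{\chi\zeta_i^2}{(1+\vartheta\zeta_i)^3}\le-\frac{ch^{2s}}J.$$
In III we have $|H_i|\le Ch^s/J$ and
$$H_i^{(M)}(\vartheta)=M!\,h^s\int\frac{\chi\zeta_i^{M+2}}{(1+\vartheta\zeta_i)^{M+1}}\ge\frac{ch^s}J.$$
The two prior means of $F^{\bar a}$ therefore differ by at least $\Delta=ch^{2s}$ in I and II, and by at least $\Delta=ch^s$ in III. The prior standard deviations are $O(h^sJ^{-1/2})=o(\Delta)$.

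**Step 6: the mixtures are close.** Suppose that $J\ge n$, and let the sample size be Poisson with mean $2n$. The cells are then independent. In one cell, let $N$ be the number of observations and let $\mathcal L_0,\mathcal L_1$ be the two mixture likelihood ratios against $P_0$. Since $\mathcal L_0\ge2^{-N}$, the squared Hellinger distance in that cell is at most
$$
E_0\{2^N(\mathcal L_0-\mathcal L_1)^2\}=e^{E_0N}\iint\exp[4nP_0\{g_i(\vartheta)g_i(\vartheta')\}]\,d(\Pi_0-\Pi_1)(\vartheta)\,d(\Pi_0-\Pi_1)(\vartheta').
$$
Expand the exponential. The terms of degree below $M$ vanish, because $g_i$ is affine. The rest sum to at most $C(n\alpha^2/J)^M$. The total squared Hellinger distance is thus at most $CJ(n\alpha^2/J)^M$.

This is at most $1/4$ if $h$ is a small multiple of $n^{-2/(4s+d')}$ in I and II, or if $J$ is a large multiple of $n^{M/(M-1)}$ in III. Both choices give $J\ge n$. Every test between the mixtures then has error probabilities summing to at least $1/2$.

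The Poisson sample has at least $n$ observations with probability tending to one. Apply any estimator to the first $n$ and select the nearer prior mean. By Step 5, under one of the mixtures the estimator errs by at least $\Delta/4$ with probability at least $1/4-o(1)$. Hence $\mathcal R_n\ge c\Delta$.

Family I gives $cn^{-4s/(4s+d)}$ for $s<d/4$. Family III gives $cn^{-sM/(M-1)}$ for $s<1/2$ and every even $M$. Together with Step 2, these prove parts 2 and 3. Family II gives $cn^{-4s/(4s+p+r)}$ without censoring, which we use next. ∎

### B.3 Proofs of the corollaries

**Lower bounds in Corollary 1.** Use families II and III at a switch with $r=r^*$. They have no censoring, so $F^{\bar b}=2P(A=b,\ j\text{ is reached})$, where $b$ is the arm of $\bar b$. This is a constant plus a sum of affine functions of the $\vartheta_i$, each bounded by $C\alpha/J$. Its two prior means agree, and its prior standard deviation is $O(\alpha J^{-1/2})=o(\Delta)$. The bounds for II and III therefore hold for the contrast.

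Step 2 of B.2, applied to an exit with $a_e\ne b$, gives $cn^{-1/2}$ for the contrast. These bounds give the exponent $\rho(s,p+r^*)$. With Theorem 1(1), this proves part 1.

**Upper bounds in Corollary 1(2).** Consider an exit $e$ of an active path with $r^*$ transitions such that $ve$ is active. Neither regime switches at $ve$ or beyond, so each takes all later relevant hazards from the arm it assigns to $e$.

Without censoring, we observe whether the patient reaches $j$ by time 1. We may therefore recode $e$ as two absorbing exits according to this outcome. Their hazards in arm $a$ are $\lambda_e^aU^a$ and $\lambda_e^a(1-U^a)$, where $U^a(x,t)$ is the probability in arm $a$ of reaching $j$ after entering $ve$ at time $t$. For fixed $t$, the integrals defining $U^a$ have limits that do not involve $x$. Hence $U^a(\cdot,t)$ has uniformly bounded $C^s$ norm.

The recoding preserves both estimands and makes $R=r^*$. The new hazards need not be bounded below, but the risk bounds in B.1 require this only for transitions into active paths. They therefore apply with $d=p+r^*$.

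**Corollary 2.** Use the pilot $g_e+c_e^0\hat\lambda_e^0+c_e^1\hat\lambda_e^1$. Its error is a linear combination of pilot errors of primitives with constant coefficients, so (S2) still holds for $q_v$. On each shell, the integrand of (2) is then a known function plus finitely many monomial terms, up to $O(n^{-1})$. Steps 1 and 2 of B.1 apply with (2) in place of (3) and without the average of $\hat\psi$. ∎
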